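# A SHORT PROOF OF THE AUSSEL–CHOU SUFFICIENT CONDITION FOR CONSTRAINED ASYMPTOTICAL WELL BEHAVIOUR

Claude

*Autonomous unpublished manuscript*

A theorem of Aussel and Chou states that, for a lower semicontinuous weakly convex objective function, a uniform error bound on the feasible sublevel sets forces stationary sequences to be locally minimising. If the bound is assumed only at feasible points, the conclusion concerns feasible sequences. We give a short, self-contained proof, consisting of an estimate at a single point. It uses no Lipschitz property and is valid in any real normed space.

## 1. INTRODUCTION

Consider the problem

$$m=\inf_{c\in C}f(c),$$

in which $C$ is a nonempty, possibly nonconvex, subset of a real normed space $X$ and $f:X\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous. Without compactness, a sequence may satisfy a first order optimality condition in the limit while its values stay away from every local infimum. A problem for which this cannot happen is called asymptotically well behaved.

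The unconstrained convex problems with this property were characterised by Auslender and Crouzeix [2] and by Auslender, Cominetti and Crouzeix [1]. Chou, Ng and Pang [6] treated smooth functions on convex sets. For nonsmooth functions and nonconvex sets, Aussel and Chou introduced local infimum values, and their main result [3, Theorem 4.4] derives well behaviour from weak convexity and an error bound away from those values.

The only proof of that theorem known to us is the original one. It rests on [3, Lemma 4.5], which constructs a sequence of feasible descent points alongside a subsequence of the given sequence $(x_n)_n$. The construction distinguishes increasing from decreasing values $f(x_n)$. In the decreasing case it contains a further argument by contradiction, in which a local infimum value is built from a union of balls using the Lipschitz continuity of $f$.

Our purpose is to show that this construction is unnecessary. The error bound holds for every level of a segment, so one can keep a point $x$ fixed and apply the bound at a level just below $f(x)$. This gives a descent point at once, and with it a lower bound for the stationarity residual at $x$. The two cases, the auxiliary sequences and the Lipschitz property all disappear. One argument covers feasible and nonfeasible sequences, and both the Hilbert and the Banach settings of [3].

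The ingredients are known. Letting the level rise to $f(x)$ is the elementary half of the characterisation of error bounds by the strong slope, due to Azé and Corvellec [4]; see also Bolte, Daniilidis, Ley and Mazet [5]. Bounding a subgradient from below by a rate of descent is standard (see Cuong and Kruger [7, Lemma 2.2 and Proposition 3.1]). The subgradient inequality for weakly convex functions is found in Vial [9] and, for Banach spaces, in Jourani [8]. What we add is the observation that these ideas apply directly to the hypotheses of [3], whether or not $x$ belongs to $C$, and replace the whole of [3, Lemma 4.5]. None of these results is assumed below.

Sections 2 and 3 contain only definitions, taken from [3]. The proof is in Section 4.

## 2. NOTATION AND LOCAL INFIMUM VALUES

From now on $X$, $C$ and $f$ are as in the Introduction, and $X^*$ is the dual of $X$. For $A\subset X$ we write $d(x,A)=\inf_{z\in A}\|x-z\|$ and $B_r(A)=\{x: d(x,A)<r\}$, and $B_r(x)$ is the open ball of centre $x$ and radius $r$. As usual, $\inf\emptyset=+\infty$. We put

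$$\operatorname{dom}f=\{x:f(x)<+\infty\},\qquad L(\nu)=\{x: f(x)\le\nu\}.$$

The Clarke–Rockafellar subdifferential of $f$ at $x\in\operatorname{dom}f$ is

$$\partial f(x)=\{x^*\in X^*:\langle x^*,v\rangle\le f^\uparrow(x,v)\ \text{ for all }v\in X\},$$

where

$$f^\uparrow(x,v)=\sup_{r>0}\ \limsup_{\substack{x'\to x,\ f(x')\to f(x)\\ t\searrow0}}\ \inf_{v'\in B_r(v)}\frac{f(x'+tv')-f(x')}{t}.$$

**DEFINITION 2.1:** A number $\lambda\in\mathbb R$ is a *local infimum value* of $(f,C)$ if, for some open set $U\subset X$ and some $\delta>0$,

$$\lambda=\inf_{U\cap C}f=\inf_{B_\delta(U)\cap C}f.$$

We write $\Lambda$ for the set of these values and $\bar\Lambda$ for its closure in $\mathbb R$. The proof of the theorem uses only the fact that $\bar\Lambda$ is closed.

## 3. STATIONARY AND LOCALLY MINIMISING SEQUENCES

A sequence $(x_n)_n$ is *feasible* when it lies in $C$, and *asymptotically feasible* when $d(x_n,C)\to0$.

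**DEFINITION 3.1:** A sequence $(x_n)_n$ in $\operatorname{dom}f$ is *locally minimising* if every real cluster value of $(f(x_n))_n$ belongs to $\bar\Lambda$.

For $x\in X$ and $\varepsilon>0$, set

$$N_C^\varepsilon(x)=\{w^*\in X^*:\langle w^*,c-x\rangle\le0\ \text{ for all }c\in B_\varepsilon(x)\cap C\}.$$

In [3] this set is introduced as the polar of the closed cone generated by $(B_\varepsilon(x)\cap C)-x$. The two descriptions agree because each $w^*$ is linear and continuous.

**DEFINITION 3.2:** An asymptotically feasible sequence $(x_n)_n$ in $\operatorname{dom}f$, with $\partial f(x_n)\ne\emptyset$ for all $n$, is *stationary* if, for some $\varepsilon>0$,

$$d\big(0,\partial f(x_n)+N_C^\varepsilon(x_n)\big)\longrightarrow0 .$$

## 4. THE SUFFICIENT CONDITION FOR WELL BEHAVIOUR

For a set $D\subset X$ and a compact segment $J\subset\mathbb R$, let

$$\sigma_D(J)=\inf_{\nu\in J}\ \inf_{\substack{x\in D\setminus L(\nu)\\ f(x)\in J}}\ \frac{f(x)-\nu}{d(x,L(\nu)\cap C)}.\tag{1}$$

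The denominator is positive because $L(\nu)$ is closed. If $L(\nu)\cap C$ is empty, the denominator is $+\infty$ and the quotient is $0$.

**DEFINITION 4.1:** The couple $(f,C)$ belongs to $\mathcal F_c$ (respectively $\mathcal F_c^s$) if $\sigma_C(J)>0$ (respectively $\sigma_X(J)>0$) for every compact segment $J$ disjoint from $\bar\Lambda$.

These are conditions (12) and (13) of [3], except that we do not require $C$ to be closed.

The function $f$ is *weakly convex*, with constant $\rho\ge0$, if

$$f\big(x+t(y-x)\big)\le(1-t)f(x)+tf(y)+\rho\,t(1-t)\|y-x\|^2\tag{2}$$

for all $x,y\in\operatorname{dom}f$ and $t\in[0,1]$. Convexity is the case $\rho=0$. We need the following known inequality (see [8, 9]), which comes straight from the definition of $f^\uparrow$.

**PROPOSITION 4.2.** *If $f$ is weakly convex with constant $\rho$, then for all $x,y\in\operatorname{dom}f$ and $x^*\in\partial f(x)$,*

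$$\langle x^*,y-x\rangle\le f(y)-f(x)+\rho\|y-x\|^2 .\tag{3}$$

PROOF: Let $r>0$, $x'\in B_r(x)\cap\operatorname{dom}f$ and $t\in\,]0,1]$. The direction $y-x'$ lies in $B_r(y-x)$, so (2), applied to $x'$ and $y$, gives

$$\inf_{v'\in B_r(y-x)}\frac{f(x'+tv')-f(x')}{t}\le f(y)-f(x')+\rho\|y-x'\|^2 .$$

Take the upper limit as $x'\to x$, $f(x')\to f(x)$ and $t\searrow0$, and then the supremum over $r$. This bounds $f^\uparrow(x,y-x)$, and hence $\langle x^*,y-x\rangle$, by the right-hand side of (3). $\square$

**THEOREM 4.3.** *Let $X$ be a real normed space, $C$ a nonempty subset of $X$, and $f:X\to\mathbb R\cup\{+\infty\}$ a lower semicontinuous weakly convex function.*

- (i) *If $(f,C)\in\mathcal F_c^s$, every stationary sequence is locally minimising.*
- (ii) *If $(f,C)\in\mathcal F_c$, every feasible stationary sequence is locally minimising.*

REMARK 4.3.1. This contains all of [3, Theorem 4.4], where $C$ is closed, $f$ is real valued, and either $X$ is a Hilbert space, or $X$ is a Banach space and $f$ is convex.

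PROOF: Put $D=X$ for (i) and $D=C$ for (ii). Let $\lambda\in\mathbb R\setminus\bar\Lambda$. Choose a segment $J=[a,b]$ disjoint from $\bar\Lambda$ with $a<\lambda<b$, and a number $\mu$ with $0<\mu<\sigma_D(J)$. We shall show that, for every $\varepsilon>0$,

$$x\in D,\quad a<f(x)<b\quad\Longrightarrow\quad d\big(0,\partial f(x)+N_C^\varepsilon(x)\big)\ge\mu.\tag{4}$$

This suffices. Indeed, by (4) a stationary sequence $(x_n)_n$ in $D$ has only finitely many terms with $a<f(x_n)<b$, so $\lambda$ is not a cluster value of $(f(x_n))_n$.

Fix $x$ as in (4), $x^*\in\partial f(x)$ and $w^*\in N_C^\varepsilon(x)$. Let $t\in\,]0,\varepsilon[$ be small enough that the level $\nu=f(x)-\mu t$ belongs to $J$. By (1),

$$\frac{\mu t}{d(x,L(\nu)\cap C)}>\mu,$$

that is, $d(x,L(\nu)\cap C)<t$. Hence there is $y\in C$ with

$$\|y-x\|<t\qquad\text{and}\qquad f(y)\le f(x)-\mu t .$$

Since $t<\varepsilon$, we have $\langle w^*,y-x\rangle\le0$. Together with (3), this yields

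$$-t\,\|x^*+w^*\|\le\langle x^*+w^*,y-x\rangle\le\langle x^*,y-x\rangle\le-\mu t+\rho t^2 .$$

Thus $\|x^*+w^*\|\ge\mu-\rho t$, and letting $t\searrow0$ proves (4). $\square$

The constant $\mu$ in (4) does not depend on $\varepsilon$. The theorem therefore remains true if the radius $\varepsilon$ in Definition 3.2 is allowed to vary with $n$.

Finally, avoiding Lipschitz continuity has a use beyond shortening the proof. That property is a hypothesis of [3, Lemma 4.5], a lemma about possibly unbounded sequences, but in its global form it does not follow from the hypotheses of the theorem.

For example, take $C=X=\mathbb R^2$ and the convex function $f(s,u)=\max\{0,s^2-u\}$. Increasing $u$ by $h\ge0$ changes the value $f(s,u)$ into $\max\{0,f(s,u)-h\}$. It follows that $\Lambda=\{0\}$ and that $\sigma_X(J)\ge1$ whenever $0\notin J$, so $(f,C)\in\mathcal F_c^s$. However,

$$f(n,n^2-1)=1\qquad\text{and}\qquad f(n+1/n,\,n^2-1)>3\qquad(n\ge1),$$

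so $f$ is not even uniformly continuous. The proof above covers such functions without change.
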